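# Certifying exact opacity of control systems and their interconnections by finite abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control systems with real-valued outputs, finite abstractions are used to prove approximate opacity, which protects a secret only from intruders of limited precision. We ask when they can prove *exact* initial-state opacity. We consider discrete-time systems on boxes with a continuous transition map, $m$ hidden inputs, and an output formed by $p$ of the state coordinates. A finite-precision method can certify only those systems that remain opaque under all uniformly small continuous perturbations of the dynamics, and we call such systems robustly opaque. For $m\ge p$ we construct a sound finite test based on the Brouwer degree. Our main result is that, for incrementally input-to-state stable systems with $m=p$, the test certifies every robustly opaque system. If $m<p$, no system is robustly opaque. If $m>p$, or if $m=p$ and stability is dropped, robust opacity is not recursively enumerable, although the test still accepts an open and dense set of robustly opaque systems. We also give a sufficient local test for networks in which each subsystem has at least as many inputs as outputs. It needs no small-gain condition.

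## 1. Introduction

The signals released by a cyber-physical system can disclose where it started. Initial-state opacity rules this out by requiring that every output sequence produced from a secret state can also be produced from a non-secret one. For finite automata, it is decided by a subset construction [2, 3].

Continuous systems are harder. Exact opacity can be transferred from a finite quotient when the outputs are symbols [4], and for linear systems a related notion has been studied through reachable sets [5]. For nonlinear systems with real-valued outputs, Yin, Zamani and Liu [6] introduced $\delta$-approximate opacity, in which the two output sequences need only be $\delta$-close. Liu and Zamani [1] constructed abstractions preserving this notion compositionally, for networks of incrementally input-to-state stable ($\delta$-ISS) systems under a small-gain condition. Later work treats switched networks [7] and barrier certificates [8].

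An abstraction of precision $\varepsilon$ in [1] proves $\delta$-approximate opacity only for $\delta\ge2\varepsilon$. In the cascade example of that paper, an exactly opaque abstraction yields $\delta=0.5$ for an output whose range has length $0.6$. Refining the grid lowers this bound, but no single grid gives a guarantee against every sensor. This raises the question of whether a finite abstraction can prove opacity with $\delta=0$, and for which systems.

A method that knows the dynamics only to finite precision cannot distinguish a system from its small perturbations. The most it can certify is therefore *robust* opacity, meaning exact opacity of all nearby systems. We determine when this much can be achieved. For the systems of Definition 2.1, with $m$ inputs and $p$ observed coordinates, the answer is as follows.

| Class | Robust initial-state opacity | Result |
|---|---|---|
| $m<p$ | never holds | Theorem 5.7 |
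| $m=p$, $\delta$-ISS | holds if and only if a finite abstraction certifies it | Theorem 5.5 |
| $m=p$, no stability assumption | is not recursively enumerable | Theorem 6.1 |
| $m>p$, even if $\delta$-ISS | is not recursively enumerable | Theorem 6.1 |

For all $m\ge p$, the certified systems are open and dense among the robustly opaque ones (Theorem 5.8). For networks with at least as many inputs as outputs in each subsystem, Theorem 4.1 gives a sufficient condition that is checked one subsystem at a time, and whose robustness margin does not depend on the size of the network. The negative results contrast with safety verification, where robust instances can be certified [14].

Several ingredients come from earlier work. Abstract transitions that guarantee that every point of the target is reached were used by Ball, Kupferman and Yorsh [9]. Degree conditions on boxes underlie the covering relations of Zgliczyński and Gidea [10]. Franek, Ratschan and Zgliczynski [11] showed that the degree characterizes robust solvability of $n$ equations in $n$ unknowns. Franek and Krčál [12] proved that robust solvability is undecidable in general, using [13], and Section 6 builds on their idea. The dimension count for $m<p$ is in the spirit of generic observability [15].

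These results on equations do not settle opacity, which involves runs of unbounded length and uses the same perturbed dynamics for the secret run and for its imitation. Two observations bridge the gap. First, a secret run can record the time in its output, so one time-invariant perturbation can act differently at each step. Second, under incremental stability a secret run can always be driven to a nearly extreme output. When $m=p$, this lets us discard any set of imitations of measure zero, and what remains can be tracked on a finite grid.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm of a vector and for the corresponding supremum norm of a map. Distances and balls refer to this norm unless stated otherwise. A *box* is a product of nondegenerate compact intervals with rational endpoints. A *null* set has Lebesgue measure zero. A *PL map* is a continuous piecewise affine map with finitely many pieces and rational data. For $E\subseteq\mathbb R^p\times\mathbb R^k$, the slice of $E$ at $y$ is $E[y]=\{z:(y,z)\in E\}$. Superscripts denote coordinates.

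### 2.2. Discrete-time control systems

**Definition 2.1.** A control system $\Sigma$ consists of

- a state box $\mathbb X=\mathbb Y\times\mathbb Z\subset\mathbb R^p\times\mathbb R^k$, where $p,k\ge1$ and $n=p+k$;
- an input box $\mathbb U\subset\mathbb R^m$, which is a point if $m=0$;
- secret and initial sets $\varnothing\ne\mathbb X_S\subseteq\mathbb X_0\subseteq\mathbb X$, both finite unions of boxes;
- a continuous map $f:\mathbb X\times\mathbb U\to\operatorname{int}\mathbb X$.

A run satisfies $x_{t+1}=f(x_t,u_t)$. The output of the state $x_t=(y_t,z_t)$ is $y_t$.

We keep the sets fixed and identify $\Sigma$ with $f$. Let $\omega$ be the modulus of continuity of $f$, and let $d(f)>0$ be the distance from the image of $f$ to $\partial\mathbb X$.

The system is $\delta$-ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two runs satisfy
$$\|x_t-x_t'\|\le\beta(\|x_0-x_0'\|,t)+\gamma\big(\sup\nolimits_s\|u_s-u_s'\|\big).$$
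The positive results use only the following consequence.

**(F)** For every $\theta>0$ there is $H\ge1$ such that any two runs with the same inputs are $\theta$-close at time $H$.

### 2.3. Brouwer degree

Let $O\subset\mathbb R^n$ be bounded and open, let $F:\overline O\to\mathbb R^n$ be continuous, and let $\xi\notin F(\partial O)$. We use the following standard facts [16, 17].

- If $\deg(F,O,\xi)\ne0$, then $\xi\in F(O)$.
- The degree is constant under deformations of $F$ and $\xi$ that keep $\xi\notin F(\partial O)$. It is additive over subdivisions whose boundaries contain no preimage of $\xi$, and multiplicative over Cartesian products.
- (Poincaré–Miranda) If $\overline O$ is a box and, for each $j$, the $j$th component of $F-\xi$ has opposite strict signs on the two faces normal to the $j$th axis, then the degree is $\pm1$.
- (Hopf) If $n\ge2$ and $B$ is a ball centered at $\xi$, the degree identifies the homotopy classes of maps $S^{n-1}\to B\setminus\{\xi\}$ with the integers.

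### 2.4. Exact and robust opacity

A *decoy* for a finite run is a run of the same length that starts in $\mathbb X_0\setminus\mathbb X_S$ and has the same outputs. Its inputs may differ.

**Definition 2.2.** A system $f$ is *opaque* if every finite run from $\mathbb X_S$ has a decoy. Its *margin* is
$$r(f)=\inf\{\|g-f\|:\ g:\mathbb X\times\mathbb U\to\operatorname{int}\mathbb X\text{ is continuous and not opaque}\}.$$
It is *robustly opaque* if $r(f)>0$.

Opacity is thus $0$-approximate initial-state opacity in the terminology of [1, 6]. The perturbations $g$ are time-invariant and need not be stable.

**Remark 2.3.** Suppose that a procedure accesses $f$ only through approximations with error less than a requested tolerance, and stops after finitely many requests. The same approximations are valid for all $g$ near $f$. If the procedure is sound for opacity, it therefore accepts only robustly opaque systems.

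## 3. Opacity-Certifying Finite Abstractions

In this section $m\ge p$. Write $u=(u',u'')\in\mathbb U'\times\mathbb U''$ with $u'\in\mathbb R^p$, and put $v=(z,u')\in\mathbb R^n$. When $m=p$, the component $u''$ is absent.

A number $\varepsilon=1/M$, with $M$ a positive integer, is *admissible* if the corners of all boxes in Definition 2.1 lie on the grid of step $\varepsilon$. A *cell* is a closed cube of that grid. A cell of $\mathbb X$ has the form $c=a\times b$, with $a$ a cell of $\mathbb Y$ and $b$ a cell of $\mathbb Z$. The union of a set $Q$ of cells is denoted by $|Q|$.

The abstraction has two relations. The first over-approximates the secret run, and the second under-approximates its decoys.

**Definition 3.1.** Let $\varepsilon$ be admissible and let $\hat f$ be a PL map with $\|\hat f-f\|\le\varepsilon$. The associated *$\varepsilon$-abstraction* of $f$ consists of the following relations.

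1. For cells $c,c'$ of $\mathbb X$, we write $c\to c'$ if $\operatorname{dist}(\hat f(x,u),c')\le\varepsilon$ for some $x\in c$ and $u\in\mathbb U$.
2. Let $a$ be a cell of $\mathbb Y$ and $Q$ a set of cells of $\mathbb Z$. The pair $(a,Q)$ *covers* $c'$ if there are a grid point $u''\in\mathbb U''$ and a nonempty union $D$ of cells of $|Q|\times\mathbb U'$ such that, for all $y\in a$ and $\xi\in c'$,
$$\|\hat f(y,v,u'')-\xi\|>\varepsilon\quad\text{for all }v\in\partial D,\tag{3.1}$$
$$\deg\big(\hat f(y,\cdot,u''),\operatorname{int}D,\xi\big)\ne0.\tag{3.2}$$

Both relations are computable. The distance conditions reduce to linear programs. Under (3.1), the degree does not depend on $y$ or $\xi$, and it is the signed number of preimages of a regular value.

For $y\in\mathbb Y$, let $Q_0(y)$ be the set of cells contained in $\mathbb X_0[y]$ but not in $\mathbb X_S[y]$. Both slices are unions of cells, so
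$$\operatorname{int}|Q_0(y)|\subseteq(\mathbb X_0\setminus\mathbb X_S)[y]\subseteq|Q_0(y)|.\tag{3.3}$$

**Definition 3.2.** The *observer* of the abstraction is the finite graph with states $(a\times b,Q)$. Its initial states are the pairs $(a\times b,Q_0(y))$ with $y\in a$ and $b\subseteq\mathbb X_S[y]$. There is an edge from $(a\times b,Q)$ to $(a'\times b',Q')$ if $a\times b\to a'\times b'$ and
$$Q'=\{b'':\ (a,Q)\text{ covers }a'\times b''\}.$$
A *failing path* is a path $(a_t\times b_t,Q_t)_{t=0}^T$ from an initial state such that $b_t\notin Q_t$ for all $t$ and $Q_T=\varnothing$. The abstraction *passes* if there is no failing path. We call $f$ *certifiable* if some abstraction with $\|\hat f-f\|<\varepsilon$ passes.

**Theorem 3.3.** *Let $m\ge p$. If an $\varepsilon$-abstraction passes, then every system $g$ with $\|g-\hat f\|\le\varepsilon$ is opaque. In particular, certifiable systems are robustly opaque and form an open set.*

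*Proof.* Take a run $x_0,\dots,x_T$ of $g$ from $\mathbb X_S$. Choose cells $a_t\times b_t\ni x_t$ with $b_0\subseteq\mathbb X_S[y_0]$. They determine an observer path with $Q_0=Q_0(y_0)$. Let $E_t$ be the set of $z$ such that some decoy for $x_0,\dots,x_t$ ends at $(y_t,z)$. By (3.3), $\operatorname{int}|Q_0|\subseteq E_0$.

Suppose that $\operatorname{int}|Q_t|\subseteq E_t$, and let $\xi=(y_{t+1},z^+)$ with $z^+\in|Q_{t+1}|$. Take $D$ and $u''$ as in Definition 3.1. By (3.1), the straight homotopy from $\hat f(y_t,\cdot,u'')$ to $g(y_t,\cdot,u'')$ avoids $\xi$ on $\partial D$. By (3.2), $g(y_t,z,u',u'')=\xi$ for some $(z,u')\in\operatorname{int}D$. Here $z\in\operatorname{int}|Q_t|\subseteq E_t$. Hence $|Q_{t+1}|\subseteq E_{t+1}$.

If $b_t\in Q_t$ for some $t$, then $t\ge1$ and $z_t\in E_t$. Some decoy therefore reaches $x_t$ itself, and it can copy the remaining inputs. Otherwise $Q_T\ne\varnothing$, because the path is not failing, and so $E_T\ne\varnothing$. ∎

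## 4. Compositionality Result

Consider $N$ subsystems as in Definition 2.1, each with $m_i\ge p_i$ and with an additional internal input $w_i$ in a box $\mathbb W_i$. They are interconnected by arbitrary continuous maps $\iota_i:\prod_j\mathbb X_j\to\mathbb W_i$:
$$x_i^+=f_i(x_i,u_i,w_i),\qquad w_i=\iota_i(x).$$
As in [1], the output is $(y_1,\dots,y_N)$, and the initial and secret sets are the products of the local ones.

Choose a common admissible $\varepsilon$ and PL maps with $\|\hat f_i-f_i\|\le\varepsilon/2$. Define local observers as in Section 3, with two changes.

- The condition for $c\to c'$ must hold for some $w_i\in\mathbb W_i$, whereas (3.1) and (3.2) must hold for all $w_i\in\mathbb W_i$, with the same $D$ and $u''$.
- One index $i^*$ is distinguished. For $i\ne i^*$, the initial set $Q_0(y_i)$ consists of all cells of $\mathbb X_{i0}[y_i]$.

A local observer *merges at time $\tau\ge1$* if every path of length $\tau$ from an initial state ends in a state $(a\times b,Q)$ with $b\in Q$.

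**Theorem 4.1.** *Suppose that $m_i\ge p_i$ for all $i$ and that all local observers merge at the same time $\tau$. Then, for every continuous interconnection, the network is opaque with margin at least $\varepsilon/2$.*

*Proof.* Let $g$ be within $\varepsilon/2$ of the transition map of the network. Take a run of $g$ from $\mathbb X_S$, extended if necessary to have length at least $\tau$. It determines local observer paths, with sets $Q_i(t)$. Define $E_t$ as in Theorem 3.3. A state is non-secret as soon as its $i^*$th component is, so $\prod_i\operatorname{int}|Q_i(0)|\subseteq E_0$.

Assume this inclusion at time $t$. Let $\xi$ have the output of the run at time $t+1$ and a hidden part in $\prod_i|Q_i(t+1)|$. Take local witnesses $D_i,u_i''$ and put $D=\prod_iD_i$. At every point of $\partial D$, some component $v_i$ lies in $\partial D_i$. There, $\hat f_i$ is more than $\varepsilon$ away from $\xi_i$, whatever the value of $w_i$.

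We can thus deform $g$ into the interconnection of the maps $\hat f_i$, and then deform each $\iota_i$ into a constant inside $\mathbb W_i$, without meeting $\xi$ on $\partial D$. The final map is a Cartesian product. Up to the ordering of coordinates, its degree is the product of the local degrees, which is nonzero. Hence $\prod_i|Q_i(t+1)|\subseteq E_{t+1}$.

At time $\tau$ this product contains the hidden part of the true state. A decoy reaches that state and copies the remaining inputs. ∎

**Remark 4.2.** The hypothesis consists of $N$ separate finite checks, and no product abstraction is built. The degree solves the feedback equations, so no stability or gain bound is needed. The condition is sufficient only.

## 5. Completeness of the Abstractions

We now prove the converse of Theorem 3.3 for $\delta$-ISS systems with $m=p$. The task is to turn a failing path into one nearby system that is not opaque.

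### 5.1. Construction of revealing perturbations

**Definition 5.1.** Let $0<\rho<d(f)$. A *$\rho$-plan* of length $T$ consists of states $x_t=(y_t,z_t)\in\mathbb X$ and compact sets $K_t\subseteq\mathbb Z$ for $t\le T$, together with inputs $u_t$ and continuous maps $F_t:\mathbb Z\times\mathbb U\to\mathbb R^n$ for $t<T$, such that

1. $x_0\in\mathbb X_S$ and $(\mathbb X_0\setminus\mathbb X_S)[y_0]\subseteq K_0$;
2. the outputs $y_t$ are pairwise distinct, and $z_t\notin K_t$ for all $t$;
3. $\|x_{t+1}-f(x_t,u_t)\|\le\rho$ and $\|F_t-f(y_t,\cdot)\|\le\rho$;
4. $F_t(K_t\times\mathbb U)[y_{t+1}]\subseteq K_{t+1}$.

A plan perturbs the secret run and its decoys separately, and differently at each step. The next lemma realizes all these choices by a single map.

**Lemma 5.2.** *If there is a $\rho$-plan with $K_T=\varnothing$, then $r(f)\le\rho$.*

*Proof.* Choose continuous functions $\alpha_t:\mathbb Y\to[0,1]$ with disjoint supports and $\alpha_t(y_t)=1$. Choose continuous $\chi_t:\mathbb Z\to[0,1]$ with $\chi_t(z_t)=1$ and $\chi_t=0$ on $K_t$. Put
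$$g(y,z,u)=f(y,z,u)+\sum_{t<T}\alpha_t(y)\Big[\chi_t(z)\big(x_{t+1}-f(x_t,u_t)\big)+\big(1-\chi_t(z)\big)\big(F_t(z,u)-f(y_t,z,u)\big)\Big].$$
Then $\|g-f\|\le\rho$, so $g$ maps into $\operatorname{int}\mathbb X$. The sequence $x_0,\dots,x_T$ is a run of $g$, and $g(y_t,\cdot)=F_t$ on $K_t\times\mathbb U$. By induction, the hidden part of any decoy lies in $K_t$ at time $t$. Since $K_T=\varnothing$, there is no decoy. ∎

Stability enters through the following lemma.

**Lemma 5.3.** *Let $m=p$ and assume (F). If there is a $\rho$-plan in which $K_T$ is null, then $r(f)\le\rho$.*

*Proof.* Take $H$ from (F) with tolerance $\rho/4$. Let $y^*$ be the largest value of the first output coordinate at time $H$, over all runs of $f$ starting anywhere in $\mathbb X$. Let $u_0^*,\dots,u_{H-1}^*$ be the inputs of a maximizing run. By uniform continuity, choose $\theta\in(0,\rho/4)$ such that any $H$-step sequence with one-step errors at most $\theta$ ends within $\rho/8$ of the run with the same initial state and inputs.

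Extend the plan by $H$ steps, using $u_{T+j}=u_j^*$. At each new step, choose a Lipschitz map $F_t$ within $\theta$ of $f(y_t,\cdot)$. If $K_t$ is null, then $K_t\times\mathbb U$ is null in $\mathbb R^{k+m}=\mathbb R^n$, and so is its compact image $I_t=F_t(K_t\times\mathbb U)$. By Fubini's theorem, there is $x_{t+1}\notin I_t$ within $\theta$ of $f(x_t,u_t)$ whose output is new and for which $I_t[y_{t+1}]$ is null. Set $K_{t+1}=I_t[y_{t+1}]$.

Every point of $I_{T+H-1}$ is the end of an $H$-step sequence with errors at most $\theta$. Its first coordinate is therefore at most $y^*+\rho/8$. By (F), the first coordinate of $x_{T+H}$ is at least $y^*-\rho/4-\rho/8$.

Increase that coordinate by an amount in $(\rho/2,3\rho/4]$, avoiding the earlier outputs. The error in the last step is still at most $\rho$, and now $I_{T+H-1}[y_{T+H}]=\varnothing$. Take $K_{T+H}=\varnothing$ and apply Lemma 5.2. ∎

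### 5.2. Systems with as many inputs as outputs

In this subsection $m=p$. Fix an $\varepsilon$-abstraction of $f$, and put
$$\sigma=\omega(\varepsilon)+4\varepsilon,\qquad \rho=14\sqrt k\,\sigma.\tag{5.1}$$
We first show that all cells that are not covered can be emptied of decoys at once, up to a null set.

**Lemma 5.4.** *Assume $\rho<d(f)$. Consider an observer edge from $(a\times b,Q)$ to $(a'\times b',Q')$ with $b'\notin Q'$, and let $y\in a$. There are a Lipschitz map $F:\mathbb Z\times\mathbb U\to\mathbb R^n$ with $\|F-f(y,\cdot)\|\le\rho$, a nonempty open set $V\subset a'$, and a compact null set $\Gamma\subset\mathbb Z$ such that*
$$F(|Q|\times\mathbb U)[y']\subseteq|Q'|\cup\Gamma\qquad\text{for all }y'\in V.$$

*Proof.* Among the centers of the cells of $\mathbb Z$ that are not in $Q'$, choose a maximal set $\Lambda$ with pairwise distances greater than $6\sigma$. Let $\bar y$ be the center of $a'$. For $q\in\Lambda$, put $\xi_q=(\bar y,q)$. The closed balls $B_q$ of radius $3\sigma$ about the points $\xi_q$ are disjoint.

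Let $G=\hat f(y,\cdot)+e$, where the constant vector $e$ has norm at most $\varepsilon$ and is chosen so that no $\xi_q$ lies in the image of the boundary of a cell. This is possible because these images are null. The oscillation of $G$ on each cell is at most $\sigma$, and
$$\|G-f(y,\cdot)\|\le\sigma/2,\qquad\|G-\hat f(\tilde y,\cdot)\|\le\sigma\quad\text{for all }\tilde y\in a.\tag{5.2}$$

*Step 1: vanishing of the degrees.* Let $\mathcal C_q$ be the set of cells of $|Q|\times\mathbb U$ that contain a point $v$ with $\|G(v)-\xi_q\|\le2\sigma$. Then $G(|\mathcal C_q|)\subseteq B_q$, so the sets $|\mathcal C_q|$ are disjoint. Split $\mathcal C_q$ into classes connected through common facets. Call a facet *free* if it belongs to only one cell of $|Q|\times\mathbb U$.

Let $D$ be the union of a class that has no free facet. Every point of $\partial D$ lies on a facet between a cell of the class and a cell outside it. The latter belongs to $|Q|\times\mathbb U$ but not to $\mathcal C_q$. Thus $\|G-\xi_q\|>2\sigma$ on $\partial D$.

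By (5.2), condition (3.1) holds for $D$ and the cell centered at $\xi_q$, since $2\sigma-\sigma-\varepsilon/2>\varepsilon$. That cell is not covered, so the degree in (3.2) is zero. By homotopy invariance and additivity, the degrees of $G$ at $\xi_q$ on the cells of this class sum to zero.

*Step 2: removal of the points $\xi_q$.* For each class, take a spanning tree of its facet adjacency graph. Root it at a cell with a free facet if there is one.

On a facet of a cell of the class, $G$ takes values in $B_q\setminus\{\xi_q\}$. We may redefine $G$ on the relative interior of the facet by inserting a map $S^{n-1}\to B_q\setminus\{\xi_q\}$ of any prescribed degree. This changes the degrees on the boundaries of the two adjacent cells by opposite amounts.

Working from the leaves to the root, use the facet shared with the parent to make the boundary degree of each non-root cell zero. The root then has degree zero by Step 1, or it can be given degree zero through its free facet. By Hopf's theorem, the new boundary values extend over each cell as a map into $B_q\setminus\{\xi_q\}$. No other cell of $|Q|\times\mathbb U$ is affected.

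Doing this for all classes and all $q$ gives a continuous map on $|Q|\times\mathbb U$ that omits every $\xi_q$ and differs from $G$ by at most $6\sigma$. Extend the difference to $\mathbb Z\times\mathbb U$ with the same bound by Tietze's theorem, and take a close Lipschitz approximation. By compactness, we obtain a Lipschitz map $G'$ and a number $\tau\in(0,\varepsilon/2)$ such that
$$\|G'-f(y,\cdot)\|\le7\sigma,\qquad\|G'(v)-\xi_q\|>\tau\quad\text{for all }v\in|Q|\times\mathbb U,\ q\in\Lambda.\tag{5.3}$$

*Step 3: enlargement of the holes.* Let $C_q\subset\mathbb R^k$ be the intersection of the Euclidean Voronoi cell of $q\in\Lambda$ with the cube of radius $7\sqrt k\,\sigma$ about $q$. These convex polytopes have disjoint interiors, and $q\in\operatorname{int}C_q$. By maximality of $\Lambda$, every point of $\mathbb Z\setminus|Q'|$ is within Euclidean distance $7\sqrt k\,\sigma$ of $\Lambda$. It therefore lies in some $C_q$.

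Let $\gamma_q$ be the gauge of $C_q$ about $q$, so that $\gamma_q(q)=0$ and $\gamma_q=1$ on $\partial C_q$. Choose $\tau'\in(0,1)$ such that $\gamma_q(z)\le\tau'$ implies $\|z-q\|\le\tau$ for every $q$. Define
$$\psi(z)=q+\frac{z-q}{\max\{\gamma_q(z),\tau'\}}\quad\text{on }C_q,\qquad\psi(z)=z\quad\text{elsewhere}.$$
This map is Lipschitz and moves each point by at most $7\sqrt k\,\sigma$. If $\|z-q\|>\tau$ for all $q$, then $\psi(z)$ lies in the interior of no $C_q$.

Set $F=(\mathrm{id}\times\psi)\circ G'$, $V=\{y':\|y'-\bar y\|<\tau\}$ and $\Gamma=\mathbb Z\cap\bigcup_q\partial C_q$. Then $\|F-f(y,\cdot)\|\le\rho$, so $F$ maps into $\mathbb X$. For $y'\in V$, (5.3) gives
$$F(|Q|\times\mathbb U)[y']\subseteq\mathbb Z\setminus\bigcup_q\operatorname{int}C_q\subseteq|Q'|\cup\Gamma.\qquad∎$$

We can now prove the main result.

**Theorem 5.5.** *Let $f$ be a system with $m=p$ that is $\delta$-ISS or, more generally, satisfies (F). If an $\varepsilon$-abstraction of $f$ does not pass, then*
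$$r(f)\le14\sqrt k\,\big(\omega(\varepsilon)+4\varepsilon\big),\tag{5.4}$$
*provided that the right-hand side is less than $d(f)$. Consequently, the following are equivalent:*

1. *$f$ is robustly opaque;*
2. *for all sufficiently small admissible $\varepsilon$, every $\varepsilon$-abstraction of $f$ passes;*
3. *$f$ is certifiable.*

*Proof.* Let $(a_t\times b_t,Q_t)_{t=0}^T$ be a failing path, with $Q_0=Q_0(y_0)$, $y_0\in a_0$ and $b_0\subseteq\mathbb X_S[y_0]$. With $\rho$ as in (5.1), we construct a $\rho$-plan in which
$$x_t\in a_t\times b_t,\qquad K_t=|Q_t|\cup\Theta_t,\qquad\Theta_t\text{ is compact and null}.$$
Start with $z_0\in\operatorname{int}b_0$ and $\Theta_0=\varnothing$. Condition 1 of Definition 5.1 holds by (3.3), and $z_0\notin K_0$.

Given $x_t$ and $\Theta_t$, apply Lemma 5.4 with $y=y_t$ to obtain $F_t$, $V$ and $\Gamma$. The set $F_t(\Theta_t\times\mathbb U)$ is compact and null. Choose $y_{t+1}\in V$, different from the earlier outputs, at which its slice is null. Put
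$$\Theta_{t+1}=\Gamma\cup F_t(\Theta_t\times\mathbb U)[y_{t+1}].$$
This gives condition 4. Choose $z_{t+1}\in\operatorname{int}b_{t+1}\setminus\Theta_{t+1}$. Since $b_{t+1}\notin Q_{t+1}$, we have $z_{t+1}\notin K_{t+1}$. Finally, let $u_t$ be an input witnessing $a_t\times b_t\to a_{t+1}\times b_{t+1}$. Then
$$\|x_{t+1}-f(x_t,u_t)\|\le\omega(\varepsilon)+3\varepsilon\le\rho.$$

As $Q_T=\varnothing$, the set $K_T$ is null, and Lemma 5.3 gives (5.4). The right-hand side of (5.4) tends to zero with $\varepsilon$, so 1 implies 2. PL maps are dense, so 2 implies 3. Theorem 3.3 shows that 3 implies 1. ∎

**Remark 5.6.** The bound (5.4) involves neither the length of the failing path nor the rate of convergence in (F). For Lipschitz $f$, a grid step proportional to $\min\{r(f),d(f)\}$ suffices.

The proof also shows that, under the assumptions of Theorem 5.5, robust opacity requires the dynamics to fold. If $f(y,\cdot)$ is injective for every $y$, run the proof of Lemma 5.3 from time $0$ with $F_t=f(y_t,\cdot)$. Injectivity replaces nullity in allowing the choice $x_{t+1}\notin I_t$, and we obtain $r(f)=0$.

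### 5.3. Other numbers of inputs

The two results of this subsection need no stability assumption.

**Theorem 5.7.** *If $m<p$, then $r(f)=0$ for every system $f$.*

*Proof.* Fix $\rho\in(0,d(f))$ and an admissible grid. Choose $x_0$ in the interior of a secret cell, and let $K_0=|Q_0(y_0)|$. Given $x_t$ and a compact polyhedron $K_t$, choose any $u_t$ and a PL map $F_t$ within $\rho$ of $f(y_t,\cdot)$.

The polyhedron $I_t=F_t(K_t\times\mathbb U)$ has dimension at most $\dim K_t+m<n$. For almost every $y$, its slice $I_t[y]$ has dimension at most $\dim K_t+m-p$, and is empty if this number is negative. Choose $x_{t+1}\notin I_t$ within $\rho$ of $f(x_t,u_t)$, with a new output of this kind, and put $K_{t+1}=I_t[y_{t+1}]$. The dimension drops at each step, so $K_{k+1}=\varnothing$. By Lemma 5.2, $r(f)\le\rho$. ∎

For $m\ge p$, a small and rapidly oscillating term makes any robustly opaque system certifiable.

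**Theorem 5.8.** *Let $m\ge p$ and let $f$ be robustly opaque. Let $\eta$ be admissible and so small that $R=\omega(\eta)+2\eta$ satisfies $2R<\min\{r(f),d(f)\}$. Then*
$$f_\eta(y,v,u'')=f(y,v,u'')+R\,\big(\sin(2\pi v^j/\eta)\big)_{j=1}^n$$
*is certifiable. Hence the certifiable systems form an open and dense subset of the robustly opaque systems.*

*Proof.* Let $\varepsilon=\eta/4$, and suppose that an $\varepsilon$-abstraction $\hat f$ of $f_\eta$ has a failing path $(a_t\times b_t,Q_t)_{t=0}^T$. Choose pairwise distinct $y_t\in a_t$, with $y_0$ a point defining the initial state, and choose $z_t\in\operatorname{int}b_t$. The inputs witnessing the transitions satisfy
$$\|x_{t+1}-f(x_t,u_t)\|\le R+\omega(\varepsilon)+3\varepsilon\le2R.$$
Put $F_t=f(y_t,\cdot)$, $K_0=|Q_0|$ and $K_{t+1}=F_t(K_t\times\mathbb U)[y_{t+1}]$.

We claim that every point of $K_t$ lies in an $\eta$-cell contained in $|Q_t|$. This holds for $t=0$ because $\eta$ is admissible. Suppose that $(y_{t+1},z^+)=f(y_t,z,u',u'')$ with $z\in K_t$. Take an $\eta$-cell of $|Q_t|\times\mathbb U'$ containing $(z,u')$, and let $D$ be the concentric cube of half its side length. Round $u''$ to a nearest grid point $\hat u''$.

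Let $B$ be an $\eta$-cell containing $z^+$. For $y\in a_t$, $v\in D$ and $\xi\in a_{t+1}\times B$, we have
$$\|f(y,v,\hat u'')-\xi\|\le\omega(\eta)+\eta.$$
The $j$th sine equals $1$ and $-1$ on the two faces of $D$ normal to the $j$th axis. On these faces, the $j$th component of $\hat f-\xi$ thus has opposite signs and modulus at least $\eta-\varepsilon>\varepsilon$. Conditions (3.1) and (3.2) follow, so $B\subseteq|Q_{t+1}|$. This proves the claim.

It follows that $z_t\notin K_t$ for all $t$ and that $K_T=\varnothing$. Lemma 5.2 gives $r(f)\le2R$, a contradiction. Density follows by letting $\eta\to0$, and openness from Theorem 3.3. ∎

## 6. Limits of Finite Certification

Neither hypothesis of Theorem 5.5 can be removed by designing a better abstraction.

**Theorem 6.1.** *Fix $p\ge1$ and put $k=8p+4$. In each of the following classes, the robustly opaque systems do not form a recursively enumerable set:*

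1. *$\delta$-ISS systems with a PL transition map and any fixed number $m>p$ of inputs;*
2. *systems with a PL transition map and $m=p$.*

*In particular, on these classes no algorithm of the kind described in Remark 2.3 is sound for opacity and accepts every robustly opaque system.*

We use the following result of Čadek, Krčál, Matoušek, Vokřínek and Wagner [13, Theorem 1.1]. *For each $p\ge1$, no algorithm decides, given finite simplicial complexes $A\subseteq L$ with $\dim L\le4p$ and a simplicial map $\varphi:A\to S^{2p}$, whether $\varphi$ extends continuously to $L$.*

We realize the sphere as the boundary $S$ of the unit cross-polytope in $\mathbb R^{2p+1}$. The extendable instances are recursively enumerable, since one can search for a PL extension into $\mathbb R^{2p+1}\setminus\{0\}$. Hence the non-extendable instances are not.

*Proof of Theorem 6.1.* From $(L,A,\varphi)$ we compute a system that is robustly opaque if and only if $\varphi$ does not extend.

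*Step 1: a system of equations.* Put $\ell=8p+1$ and embed $L$ in $(-1,1)^\ell$ with rational vertices. Triangulate $[-1,1]^\ell$ so that subdivisions of $A$ and $L$ are full subcomplexes.

Let $\lambda(s)$ be the total barycentric weight of a point $s$ on the vertices of $A$. Where $\lambda(s)>0$, let $\pi_A(s)\in A$ be obtained by discarding the other weights and normalizing. Define $\pi_L$ in the same way on a neighborhood of $L$. Choose a finite union of boxes $P\supseteq L$ inside that neighborhood.

The map $\Phi=\lambda\cdot(\varphi\circ\pi_A)$, extended by zero, is affine on each simplex and satisfies $\|\Phi\|\le1$. Put $r_0=\operatorname{dist}(0,S)$. There are two cases.

- If $\varphi$ does not extend, every continuous map on $P$ at distance less than $r_0$ from $\Phi$ has a zero. Indeed, its restriction to $A$ is homotopic to $\varphi$ in $\mathbb R^{2p+1}\setminus\{0\}$. If it had no zero, the homotopy extension property and radial projection would extend $\varphi$.
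- If $\varphi$ extends to $\bar\varphi:L\to S$, let $\theta\in(0,1)$ and $\kappa=\min\{1,\lambda/\theta\}$. Then
$$\Phi_\theta=\max\{\lambda,\theta\}\ \bar\varphi\big((1-\kappa)\pi_L+\kappa\pi_A\big)$$
is well defined and continuous on $P$, because $\pi_L(s)$ and $\pi_A(s)$ lie in a common simplex of $L$. It has no zero, has norm at most $1$, and is within $2\theta$ of $\Phi$.

Write $\Phi=(\Phi_0,\Phi_1,\Phi_2)$ with values in $\mathbb R^p\times\mathbb R^p\times\mathbb R$. Extend it to $\mathbb R^\ell$ by first projecting onto the cube.

*Step 2: the system for $m>p$.* Let $\mathbb X=[-13,13]^n$ and $\mathbb U=[-1,1]^m$, and note that $k=\ell+3$. Let $\langle\cdot\rangle_c$ denote componentwise saturation to $[-c,c]$. Let $\mu$ be $0$ on $(-\infty,3/2]$, equal to $1$ on $[2,\infty)$, and affine in between. For $j=0,1,2$, put
$$\mu_j=\mu(z^{\ell+1+j}),\qquad s_j=(z^{1+j},\dots,z^{\ell+j}),\qquad\nu=\max_i\mu(-z^i).$$
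Define the PL map $f$ by
$$\begin{aligned}
y^+&=\langle\Phi_0(s_0)\rangle_{\mu_0}+\langle\Phi_1(s_1)\rangle_{\mu_1}+\langle(\Phi_2(s_2),u^2,\dots,u^p)\rangle_{\mu_2}+\langle u'\rangle_{1-\max\{\nu,\mu_0,\mu_1,\mu_2\}},\\
(z^1)^+&=\langle u^{p+1}\rangle_{1-\nu}+\min\{z^1+3,0\},\\
(z^{i+1})^+&=\langle z^i\rangle_4,\qquad 1\le i<k.
\end{aligned}$$
It maps into $\operatorname{int}\mathbb X$. From any initial state, $z^1\in[-1,1]$ from time $5$ on, and $\|z\|\le1$ from time $k+4$ on. From time $2k+4$ on, the state depends only on the last $k$ inputs. Since $f$ is Lipschitz, it is $\delta$-ISS.

Secret initial states have $z^1\in[-12,-11]$. Non-secret initial states have $s=(z^1,\dots,z^\ell)\in P$ and $z^{\ell+1}\in[3,4]$. In both cases, all other coordinates range over $[-1,1]$.

Along a secret run, $\nu=1$ up to time $k+2$ and all $\mu_j$ vanish. Therefore
$$y_1=\dots=y_{k+3}=0,\qquad z_{k+3}=0.\tag{6.1}$$
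Along a non-secret run, $\nu=0$ and
$$\begin{gathered}y_1=\Phi_0(s),\qquad y_2=\Phi_1(s),\qquad y_3=(\Phi_2(s),u_2^2,\dots,u_2^p),\\ y_{t+1}=u_t'\ \ (t\ge3),\qquad z_{k+3}^i=u_{k+3-i}^{p+1}.\end{gathered}\tag{6.2}$$

*Step 3: the extendable case.* Replace $\Phi$ by $\Phi_\theta$ in $f$, extending the difference from $P$ by Tietze's theorem. This changes $f$ by at most $6\theta$. Secret runs still satisfy (6.1), but no non-secret run has $y_1=y_2=y_3=0$. Hence $r(f)=0$.

*Step 4: the non-extendable case.* Fix $\theta\in(0,r_0/3)$. Let $g$ be so close to $f$ that runs with the same initial state and inputs stay within $\theta/2$ of each other up to time $k+3$. Take a secret run $(x_t)$ of $g$, extended if necessary to that time. We construct a decoy $(\tilde x_t)$.

Set $\tilde y_0=y_0$. Fix all other initial coordinates except $s\in P$, and all inputs at times $0,1,2$ except $\bar u=(u_2^2,\dots,u_2^p)$. The map $(s,\bar u)\mapsto\tilde y_3-y_3$ is within $\theta$ of $(\Phi_2(s),\bar u)$. Let $\Omega\subseteq P$ be the closed set of those $s$ for which it vanishes at some $\bar u$. Then $|\Phi_2|\le\theta$ on $\Omega$.

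By the Poincaré–Miranda theorem, every path in $P$ from $\{\Phi_2\le-2\theta\}$ to $\{\Phi_2\ge2\theta\}$ meets $\Omega$. The components of $P\setminus\Omega$ are relatively open and path-connected, so none meets both sets. Define
$$\zeta(s)=\pm\big(\max\{|\Phi_2(s)|-2\theta,0\}+\min\{\operatorname{dist}(s,\Omega),\theta\}\big),$$
with the minus sign exactly on the components that meet $\{\Phi_2\le-2\theta\}$. This function is continuous, vanishes exactly on $\Omega$, and is within $3\theta$ of $\Phi_2$.

The map $s\mapsto(\tilde y_1-y_1,\tilde y_2-y_2,\zeta(s))$ is thus within $3\theta<r_0$ of $\Phi$, and it has a zero by Step 1. This gives $s$ and $\bar u$ for which the outputs agree up to time $3$.

Now vary the first $p+1$ input coordinates at times $3,\dots,k+2$. By (6.1) and (6.2), the map from these inputs to
$$(\tilde y_4-y_4,\dots,\tilde y_{k+3}-y_{k+3},\ \tilde z_{k+3}-z_{k+3})$$
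is within $\theta<1$ of a coordinate permutation of $[-1,1]^{(p+1)k}$. It has a zero by the Poincaré–Miranda theorem. The decoy then reaches $x_{k+3}$ and copies the remaining inputs. Hence $g$ is opaque, which proves assertion 1.

*Step 5: the case $m=p$.* Delete the inputs beyond $u^p$, and use $(z^1)^+=-3\mu(-z^1)$ instead. Secret runs now have $z_t^1=-3$ and $y_t=0$ for all $t\ge1$. Non-secret runs have $z_t^1=0$ for $t\ge1$, and their outputs are as in (6.2). Step 3 is unchanged.

The new map for $z^1$ is constant near $-3$ and near $0$, and the other equations form a finite Lipschitz cascade. Runs of a nearby $g$ from $\mathbb X_0$ therefore stay uniformly close to those of $f$ for all time. Match the first three outputs as in Step 4. Then match each later output by the Poincaré–Miranda theorem in the variable $u_t'$. This proves assertion 2.

The last assertion follows from Remark 2.3, since such an algorithm would accept exactly the robustly opaque systems of the class. ∎

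## 7. Example

Consider $N$ subsystems with $\mathbb X_i=\mathbb X_{i0}=[-1,1]\times[0,1]$, $\mathbb U_i=\mathbb W_i=[-1,1]$ and $\mathbb X_{iS}=[-1,1]\times[0.2,0.3]$, governed by
$$y_i^+=\frac{z_iu_i}{2}+\frac{w_i}{25},\qquad z_i^+=\frac14+\frac{\min\{z_i,1-z_i\}}2+\frac{w_i}{25}.$$
Every successor of a secret state lies in $J=[-0.19,0.19]\times[0.31,0.44]$. Take $D_i=[0.5,1]\times[-1,1]$ in the $(z_i,u_i)$-plane, so that its values of $z_i$ are non-secret. For every $w_i$, the faces of $D_i$ satisfy the following bounds.

| Face | $u_i=1$ | $u_i=-1$ | $z_i=0.5$ | $z_i=1$ |
|---|---|---|---|---|
| Bound | $y_i^+\ge0.21$ | $y_i^+\le-0.21$ | $z_i^+\ge0.46$ | $z_i^+\le0.29$ |

Let $\varepsilon=1/300$ and $\|\hat f_i-f_i\|\le\varepsilon/2$. Each abstract successor of a secret cell lies within $2.5\varepsilon$ of $J$. Its distance from the image of $\partial D_i$ under $\hat f_i$ is at least $0.02-3\varepsilon>\varepsilon$. The degree is $\pm1$ by the Poincaré–Miranda theorem, after exchanging the two coordinates. Each local observer therefore merges at time $1$.

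By Theorem 4.1, the network is exactly opaque, with margin at least $1/600$, for every $N$ and every continuous interconnection. This includes rings with $w_i=\sin(cz_{i-1})$, where the slope $c/25$ of the coupling can be arbitrarily large.

## 8. Conclusion

Finite abstractions can prove exact initial-state opacity of systems with real-valued outputs. For $\delta$-ISS systems on boxes with as many inputs as observed coordinates, the abstractions constructed here certify precisely the robustly opaque systems, which is the most that any finite-precision method can do. With fewer inputs there is nothing to certify. With more inputs, or without stability, they certify an open and dense set of the robustly opaque systems, and no finite-precision algorithm can certify all of them.

We have not treated current-state or infinite-step opacity. Our completeness result also allows arbitrary small perturbations, including new couplings between subsystems. Completeness for perturbations that preserve a given interconnection graph remains open.
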